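# Winding inequalities and the limits of cut projections for the (Precedence Constrained) Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia, Pesneau, Ruthmair and Santos extended the GDDL inequalities for the Precedence Constrained Asymmetric Traveling Salesman Problem (PCATSP) to cuts with three and four precedence variables. We extend them to any number of precedence variables by counting how often a closed walk winds around the tour. For cuts that partition the nodes, and circuits that miss at least five nodes on each side, we determine exactly which of the new inequalities define facets of the polytope of all tours. For cuts that partition the nodes, the new family also implies, within a factor of 2, every cut-like inequality valid for all tours whose precedence variables form a forest. Inequalities with a bounded number of precedence variables can lose a factor linear in the number of nodes.

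We also settle the two conjectures of those authors. Their last family does arise from combined flows. Their $(f,g)$-disjoint path model is not equivalent to the GDDL and simple cut inequalities, and it is not implied even by all valid cut-like inequalities together.

**Keywords:** traveling salesman, precedence constraints, valid inequalities, facets, projection, winding number

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$. A *tour* is a Hamiltonian circuit of $G$, read from node 1, and the Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour. In the PCATSP (see Balas et al., 1995) we are also given a strict partial order $B$ on $V\setminus\{1\}$, written $i\prec j$. A tour is *feasible* if it respects this order.

Let $x_{ij}$ indicate that the tour uses arc $(i,j)$, and let $v_i^j$ indicate that it visits $i$ before $j$. We put $v_1^j=1$ and $v_j^1=0$, and write $x(P,Q)$ for the sum of $x_{pq}$ over the arcs from $P$ to $Q$. By a *point* we mean a nonnegative real vector $(x,v)$ with

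$$x(\{i\},V\setminus\{i\})=x(V\setminus\{i\},\{i\})=1,\qquad \forall i\in V,\tag{1}$$

$$v_i^j+v_j^i=1,\qquad \forall i\ne j.\tag{2}$$

Let $P_n$ be the convex hull of the vectors $(x,v)$ of all tours. The feasible tours span the face on which $v_i^j=1$ for all $i\prec j$, so inequalities valid for $P_n$ apply to every PCATSP instance. The same polytope arises in the target visitation problem (Hildenbrandt, 2019; Mallach, 2025).

An inequality is *cut-like* if it has the form $x(S',S)\ge\varphi(v)$, where $S'$ and $S$ are disjoint and $\varphi$ is affine. The nodes of $R=V\setminus(S'\cup S)$ are said to be *removed*. The basic examples are the GDDL inequalities (Gouveia and Pires, 1999; Gouveia and Pesneau, 2006),

$$x(S',S)\ge v_i^j+v_j^k,\qquad R=\emptyset,\quad 1,j\in S',\quad i,k\in S.\tag{3}$$

The closest earlier work is Gouveia et al. (2017), whose formula numbers we prefix with G. By coupling flows along disjoint paths, they derived the GDDL-like inequalities (G58), (G61), (G62) and (G64). By a case analysis they also proved (G65),

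$$x(S',S)\ge v_i^j+v_j^k+v_k^r+v_r^s-1,\qquad R=\emptyset,\quad 1,j,r\in S',\quad i,k,s\in S.\tag{4}$$

They conjectured that (4) also comes from flows, and left open how to remove nodes from it. They further conjectured that their $(f,g)$-disjoint path model is equivalent to the GDDL inequalities and the simple cuts (G15)–(G16). Khachai et al. (2023) adapted these formulations to the clustered problem. Longer node sequences appear in Gouveia and Ruthmair (2015) and Letchford and Salazar-González (2016), but there the order of the sequence is fixed by $B$.

We obtain the following results.

i) The subtour elimination constraints, (3) and (4) begin an infinite sequence of *winding inequalities*. The other GDDL-like inequalities extend in the same way (Propositions 1 and 2).

ii) For $R=\emptyset$ and circuits missing five nodes on each side, we characterize the facets of $P_n$ in this family. They include (3), (4) and infinitely many further types (Proposition 3).

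iii) The conjecture on (4) holds, and one node removal rule applies to the whole sequence (Propositions 5 and 6).

iv) For $R=\emptyset$, the winding inequalities imply within a factor of 2 all cut-like inequalities of $P_n$ whose precedence variables form a forest. All valid inequalities with at most $t$ precedence variables, taken together, can miss one of these by a factor $\Omega(n/t)$ (Propositions 7 and 8).

v) The equivalence conjecture is false, and no choice of valid cut-like inequalities repairs it (Proposition 9).

## 2 Recovering the GDDL-like inequalities

Gouveia et al. (2017) use paths that are disjoint when certain precedences hold. In this section we let the paths overlap and count the overlap exactly.

### 2.1 From winding numbers and arc lengths ...

Let $C=(c_0,\dots,c_{k-1})$ be a closed walk of $G$, with indices modulo $k$. We call it a *circuit* if its nodes are distinct. Define

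$$w(C)=\sum_{i=0}^{k-1}v_{c_{i+1}}^{c_i}.$$

For a tour, $w(C)$ counts the arcs of $C$ that point backwards. This is the index, or winding number, of $C$ in a cyclic order, as used by Bessy and Thomassé (2007).

**Remark 1.** *Replace each arc $(p,q)$ of $C$ by the path from $p$ to $q$ in a given tour. The resulting closed walk uses every arc of the tour exactly $w(C)$ times. In particular, the number of backward arcs does not depend on the node from which the tour is read.*

Indeed, a closed walk inside the tour uses all its arcs equally often. The path from $p$ to $q$ uses the arc entering the starting node exactly when $q$ comes before $p$.

A *length function* is a map $\ell:A\to\mathbb Z_{\ge0}$ satisfying the triangle inequality. We write $\ell x=\sum\ell_{pq}x_{pq}$, and $\ell(C)$ for the length of $C$.

**Proposition 1.** *For every length function $\ell$ and closed walk $C$, the winding inequality*

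$$\ell x+w(C)\ge\left\lceil2\sqrt{\ell(C)}\right\rceil\tag{5}$$

*is valid for $P_n$.*

*Proof.* For a tour, Remark 1 and the triangle inequality give $(\ell x)\,w(C)\ge\ell(C)$. Both factors are nonnegative integers, so their sum is at least $\lceil2\sqrt{\ell(C)}\rceil$. □

The product bound in this proof is of a classical kind, going back to the circuit condition of Minty (1962) for colorings. What matters here is its linearization. Traversing $C$ a total of $s$ times gives

$$\ell x+s\,w(C)\ge\left\lceil2\sqrt{s\,\ell(C)}\right\rceil.\tag{6}$$

If $C$ consists of node 1 followed by a chain of $B$, then $w(C)=1$. Taking $s=\ell(C)\geq 1$ recovers the bound $\ell x\ge\ell(C)$ that underlies the known inequalities for fixed chains.

### 2.2 ... to cuts with any number of precedence variables

Given $S'$ and $S$, let $\ell_{pq}=1$ if $p\in R$ or $(p,q)\in S'\times S$, and let $\ell_{pq}=0$ otherwise. This is a length function, because a two-arc path from $S'$ to $S$ either contains an arc of $S'\times S$ or leaves a node of $R$. By (1), $\ell x=x(S',S)+|R|$.

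**Proposition 2.** *With this length function and $L=\ell(C)$, the inequality*

$$x(S',S)+|R|+w(C)\ge\left\lceil2\sqrt L\right\rceil\tag{7}$$

*is valid for $P_n$. Suppose also that $L=a^2$ for an integer $a\geq1$, and that some subwalk of $C$ between two different nodes of $R$ has length divisible by $a$. Then the right-hand side can be increased by one.*

*Proof.* Only the last statement needs proof. Equality in (7) forces $\ell x=w(C)=a$, so each arc of $C$ has the same length as the tour path that replaces it. Let the subwalk go from $r$ to $r'$. It is replaced by the tour path from $r$ to $r'$ and some full turns of length $a$. That path contains the arc leaving $r$ and misses the arc leaving $r'$. Its length is therefore strictly between $0$ and $a$, a contradiction. □

For a circuit $C=(1,i_0,\dots,i_t)$, inequality (7) reads

$$x(S',S)\ge v_{i_0}^{i_1}+\dots+v_{i_{t-1}}^{i_t}-\left(t+1+|R|-\left\lceil2\sqrt L\right\rceil\right).$$

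The following table places the earlier families in this scheme.

| Family | $t$ | Removed nodes | $L$ | Constant subtracted |
|---|---|---|---|---|
| Subtour elimination | 0 | 0 | 1 | −1 |
| Simple cuts (G15)–(G17) | 1 | 1 | 2 | 0 |
| GDDL (3) | 2 | 0 | 2 | 0 |
| 2-path cuts (G39)–(G42) | 2 | 2 | 3 | 1 |
| (G58), (G61), (G62) | 3 | 1 | 3 | 1 |
| (G64), using the extra unit | 4 | 2 | 4 | 2 |
| Inequalities (4) | 4 | 0 | 3 | 1 |
| New | 12 | 0 | 7 | 7 |
| New | 18 | 0 | 10 | 12 |

## 3 Obtaining new facets

In this section $R=\emptyset$, so $L$ is the number of arcs of $C$ from $S'$ to $S$. We call $S'$ and $S$ the two *sides*, and say that $C$ *alternates* if each of its arcs changes side. For $1\in S'$ and an alternating circuit $C=(1,i_1,j_1,i_2,\dots,j_{L-1},i_L)$, inequality (7) becomes

$$x(S',S)\ge\sum_{l=1}^{L-1}\left(v_{i_l}^{j_l}+v_{j_l}^{i_{l+1}}\right)-\left(2L-1-\left\lceil2\sqrt L\right\rceil\right).\tag{8}$$

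The cases $L=2$ and $L=3$ are (3) and (4). The circuit may also avoid node 1. Already for $L=2$ this gives

$$x(S',S)\ge v_i^j+v_j^k+v_k^r+v_r^i-1,\qquad j,r\in S',\quad i,k\in S,\tag{9}$$

whose separation requires enumerating four nodes, against five for (4).

### 3.1 The facet-defining cases

**Proposition 3.** *Let $(S',S)$ be a partition of $V$, and let $C$ be a circuit with $L\ge1$ arcs from $S'$ to $S$. Suppose that each side contains at least five nodes outside $C$. Then (7) defines a facet of $P_n$ if and only if $C$ alternates and*

$$L=\lfloor m^2/4\rfloor+1\quad\text{for an integer }m\ge2,\ m\ne4.$$

*The admissible values are thus $L=2,3,7,10,13,17,\dots$*

*Proof.* Call the nodes outside $C$ *free*. Let $\sigma$ be the slack of (7), and call a tour *tight* if $\sigma=0$.

Take free nodes $z'\in S'$ and $z\in S$, and a circuit through all the other nodes. Insert $z,z'$ consecutively into one of its arcs from $S'$ to $S$. The two possible orders give tours with different values of $\sigma$. These tours give equal winding numbers to every circuit avoiding $z$ and $z'$.

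In particular, $\sigma$ is not constant. Hence (7) defines a facet exactly when every affine function that is constant on the tight tours has the form $\lambda\sigma+\lambda_0$ on $P_n$.

**Necessity.** It suffices to find a linear combination of winding numbers of circuits avoiding $z,z'$ that is constant on the tight tours but not on all tours. The two tours above would force $\lambda=0$ for such a function, which is impossible.

Suppose first that deleting some nodes of $C$ gives a circuit $C'$ with the same right-hand side. Deleting nodes does not increase the number of backward arcs. Validity for $C'$ then gives $w(C)-w(C')=0$ on tight tours. This difference is zero on a tour following $C$, and positive on a tour following $C'$ but not $C$.

This argument covers two cases. If $C$ does not alternate, delete one of two consecutive nodes on the same side. If $C$ alternates and $L$ is not of the form $\lfloor m^2/4\rfloor+1$ with $m\ge1$, then $\lceil2\sqrt{L-1}\rceil=\lceil2\sqrt L\rceil$, and we delete two consecutive nodes. It remains to exclude $m=1$ and $m=4$ for alternating $C$.

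If $m=1$, the tight tours have $x(S',S)=1$. Every alternating circuit on four nodes has winding number 2 on all of them, and winding number 1 on some other tour.

If $m=4$, then $L=5$. Writing $N=x(S',S)$, a tight tour has $(N,w(C))=(2,3)$ or $(3,2)$. It splits cyclically into $2N$ maximal blocks, each within one side. Every arc of $C$ advances an odd number of blocks, and the ten advances sum to $2Nw(C)=12$. So nine of them equal 1 and one equals 3.

Now consider the circuit $C'=(c_0,c_3,c_6,\dots,c_{27})$, with indices modulo 10. Modulo $2N$, seven of its arcs advance 3 blocks and three advance 5. Therefore $w(C')=(21+3)/4=6$ if $N=2$, and $w(C')=(21+15)/6=6$ if $N=3$. Since $w(C')$ is not constant on all tours, there is no facet.

**Sufficiency.** Put $a=\lceil m/2\rceil$ and $b=\lfloor m/2\rfloor$. Then $L=ab+1$, the right-hand side of (7) is $a+b+1$, and $C=(c_0,\dots,c_{2L-1})$.

We first construct tight tours. Take positive integers $N,W$ with $N+W=a+b+1$, and integers

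$$y_0<y_1<\dots<y_{2L}=y_0+2NW,\qquad y_i\equiv i\pmod2.$$

Form blocks $K_j$, indexed modulo $2N$. Put $c_i$ into $K_{y_i}$, and put each free node into any block with the parity of its side. Visit the blocks cyclically, in any order inside each block. The resulting tour has $x(S',S)\le N$ and, by Remark 1, $w(C)\le W$. By (7), both are equalities and the tour is tight.

We use two layouts with $y_i=i$ for $0<i<2L$:

- Layout I has $N=a$, $W=b+1$ and $y_0\in\{0,-2,\dots,2-2a\}$.
- Layout II has $N=a+1$, $W=b$ and $y_0\in\{0,-2,\dots,2-2b\}$.

Any node of $C$ may serve as $c_0$. Thus Layout I lets us place any chosen node in any block of its side, with the other nodes fixed.

Let $F$ be an affine function that is constant on the tight tours. Up to a constant, we can write

$$F(T)=\sum_{(p,q)\in A}\alpha_{pq}x_{pq}+\beta(T),\qquad \beta(T)=\sum_{p\text{ before }q}\beta_{pq},$$

with $\beta_{pq}=-\beta_{qp}$. The entries involving node 1 contribute only a constant, so we choose them to make every row sum of $\beta$ zero. Then $\beta(T)$ does not depend on the node from which $T$ is read.

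*Step 1: the arc coefficients.* Let $p\ne z$ lie on the same side, with $z$ free, and let $s,s'\notin\{p,z\}$. Choose a free node $z^*\notin\{p,z,s,s'\}$ on the side of $p$. Put $p,z,z^*$ in the block of $s$, or in the next block if $s$ is on the other side. We get two tight tours that differ only in the segments $s,p,z,z^*$ and $s,z,p,z^*$. Hence

$$\alpha_{sp}-\alpha_{sz}=\alpha_{zp}+\alpha_{pz^*}-\alpha_{pz}-\alpha_{zz^*}-2\beta_{pz}.$$

The same equation holds with $s'$ in place of $s$.

Consequently, for any $p,p'$ on one side, $\alpha_{sp}-\alpha_{sp'}$ does not depend on $s\notin\{p,p'\}$. If neither $p$ nor $p'$ is free, we compare both with a free node outside $\{s,s'\}$. The segments $z^*,p,z,s$ and $z^*,z,p,s$ show likewise that $\alpha_{ps}-\alpha_{p's}$ does not depend on $s$.

Adding multiples of (1) preserves both properties. By the first property, the in-degree equations can make $\alpha_{sp}$ depend only on $s$ and the side of $p$. The out-degree equations can then make $\alpha$ zero within each side. By the second property, $\alpha$ is now constant on $S'\times S$ and on $S\times S'$. Since $x(S',S)=x(S,S')$, the arc part of $F$ equals $\lambda x(S',S)$ for some $\lambda$.

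Subtracting $\lambda\sigma$ and renaming $\beta$, we may assume that $F(T)=\beta(T)$. We must show that $\beta=0$.

*Step 2: pairs on one side, and pairs with a free node.* Exchanging neighbors inside a block gives $\beta_{pq}=0$ for $p,q$ on the same side.

Suppose that $p$ can be placed in either $K_{j-1}$ or $K_{j+1}$, with all other nodes fixed. Moving it across $K_j$ gives

$$\sum_{q\in K_j}\beta_{pq}=0.\tag{10}$$

If this move is possible both with $q\in K_j$ and with $q\notin K_j$, the remaining nodes being fixed, then $\beta_{pq}=0$.

Let $p$ be free and let $q$ be on the other side. If $q$ is free, this argument applies in Layout II, where $N\ge2$. If $q$ is on $C$ and $a\ge2$, it applies in Layout I with $c_0=q$. If $q$ is on $C$ and $a=1$, each block of Layout II contains just one node of $C$, and (10) gives $\beta_{pq}=0$ directly.

*Step 3: pairs on $C$.* Put $\gamma_u=\beta_{c_0c_{2u+1}}$ for $0\le u\le ab$. We claim that $\gamma_u=0$ for $0<u<ab$. For $m=2$ there is nothing to prove. For $m=3$, Layout I lets $c_0$ cross a block whose only node on $C$ is $c_3$, so $\gamma_1=0$.

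Let $m\ge5$, so that $a\ge3$. Suppose first that $a$ does not divide $u$, and put $i=2u+1$. For an integer $e$ with $0\le e\le a-3$, take $N=a$, $W=b+1$ and

$$y_0\in\{0,2\},\qquad y_i\in\{i+2e+2,\ i+2e+4\},$$

$$y_k=k+2e+2\quad(0<k<i),\qquad y_k=k+2e+4\quad(i<k<2L).$$

All four choices are admissible, since $y_{2L-1}\le2L+2a-3<y_{2L}$. The two values of $y_i$ are $2(u+e+1)+1$ and $2(u+e+2)+1$. As $e$ varies, $e+1$ and $e+2$ cover $1,\dots,a-1$. We can therefore choose $e$ so that exactly one of the two values is $1$ modulo $2a$. Then $c_0$ crosses $K_1$ both with and without $c_i$ in it, and $\gamma_u=0$.

Now let $u=aj$ with $0<j<b$. In Layout II, $c_0$ can cross $K_{1-2j}$. By (10), the $\gamma_{u'}$ with $u'\equiv-j\pmod{a+1}$ sum to zero. Only the indices $u'=aj'$ with $0\le j'\le b$ can contribute. Since $aj'\equiv-j'\pmod{a+1}$ and $b\le a$, only $j'=j$ occurs. This proves the claim.

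As $c_0$ was arbitrary, $\beta$ vanishes except between neighbors on $C$. Its row sums are zero, so all $\beta_{c_ic_{i+1}}$ have a common value $\mu$. Thus $\beta(T)=\mu(2L-2w(C))$. Layouts I and II have different winding numbers, so $\mu=0$. □

### 3.2 Separation

For a fixed alternating circuit, the best partition is found by one maximum flow computation. Enumerating the circuits, however, takes $n^{\Theta(m^2)}$ steps. For large $m$ it is better to enumerate the cuts.

**Proposition 4.** *Fix $m\ge2$ and $L=\lfloor m^2/4\rfloor+1$. Consider a rational point that satisfies the subtour elimination constraints and has $w(C)\ge1$ for all closed walks. The inequalities (7) with $R=\emptyset$, over all alternating closed walks with $2L$ arcs, can be separated in $O(n^{2m+3})$ arithmetic operations.*

*Proof.* A violated inequality has $x(S',S)<m$. Give edge $\{p,q\}$ the weight $x_{pq}+x_{qp}$. A cut then has weight $2x(S',S)$, and the minimum weight is 2. For fixed $m$, an undirected network with edge set $E$ has $O(n^{2m})$ cuts of weight less than $m$ times the minimum. They can be listed in $O(|E|^2n+n^{2m}|E|)$ time (Nagamochi et al., 1997). For each cut, $2L$ min-plus matrix products find an alternating closed walk with $2L$ arcs that minimizes $w$. □

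## 4 Flow systems and a rule for removing nodes

We first give the conjectured derivation of (4). Fix distinct nodes $i,j,k,r,s\neq1$. Let $e$ be the flow associated with (3): a single flow from $\{1,j\}$ to $\{i,k\}$ of value $v_i^j+v_j^k$. Let $e'$ be the flow associated with the 2-path cut for $(k,r,s)$. It goes from $r$ to $s$, avoids 1 and $k$, and has value at least $\max\{0,v_k^r+v_r^s-1\}$.

**Proposition 5.** *Every tour admits such flows with $e_{pq}+e'_{pq}\le x_{pq}$ for all $(p,q)\in A$. The linear programming (LP) relaxation of this system implies (4).*

*Proof.* If $v_i^j+v_j^k=2$, route $e$ on the tour paths from 1 to $i$ and from $j$ to $k$. If the sum is 1, use the path from 1 to $k$, and if it is 0, put $e=0$. In all cases $e$ uses no arc after $k$.

If $v_k^r=v_r^s=1$, route $e'$ on the path from $r$ to $s$, which lies after $k$. Otherwise put $e'=0$. The linking constraints follow.

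For any fractional solution and any partition as in (4), both flows must cross the cut. Hence $x(S',S)\ge e(S',S)+e'(S',S)\ge v_i^j+v_j^k+v_k^r+v_r^s-1$. □

It matters that $e$ is a single flow. If one unit had to go from 1 to $i$ whenever $v_i^j=1$, the order $k,r,s,i,j$ would violate the linking constraints.

The next rule applies to all inequalities (8), and in particular to (4).

**Proposition 6.** *Let $S'$ and $S$ be disjoint, with $1,j_1,\dots,j_{L-1}\in S'$ and $i_1,\dots,i_L\in S$ all distinct. Inequality (8) is valid for the PCATSP if every removed node $u$ satisfies both of the following:*

*a) $s\prec u$ for some $s\in S$;*

*b) for each $l<L$, at least one of $u\prec i_l$, $u\prec j_l$ and $i_{l+1}\prec u$ holds.*

*Proof.* Fix a feasible tour. Call $l$ *good* if the tour visits $i_l,j_l,i_{l+1}$ in this order. The last arc of $C$ points backwards, so at most $w(C)-1$ indices are not good. Hence some $k\ge L/w(C)$ consecutive nodes among $i_1,\dots,i_L$ are joined by $k-1$ good indices.

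For each of these indices, the path from $j_l$ to $i_{l+1}$ avoids $R$ by b). The path from 1 to the first node of $S$ avoids $R$ by a). These $k$ paths are arc-disjoint, and each contains an arc from $S'$ to $S$. Therefore $x(S',S)\,w(C)\ge L$, which gives (8) as in Proposition 1. □

Even for $L=2$, this extends the rule (G73). A node removed by that rule satisfies $i_2\prec u$ or $i_1\prec u\prec j_1$, so it satisfies a) and b). The new rule allows every successor of $i_2$ to be removed, while (G73) also requires it to succeed $i_1$ or $j_1$.

## 5 Comparing the LP relaxations

We now compare the winding inequalities with whole classes of valid inequalities.

### 5.1 From paths and forests of precedence variables ...

In the GDDL-like inequalities, the precedence variables form a path and have unit coefficients. When $R=\emptyset$, allowing arbitrary coefficients on any forest gains at most a factor of 2 over (7). The proof uses the standard device of rounding potentials with a common random shift.

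**Proposition 7.** *Let $(S',S)$ be a partition of $V$ into nonempty sets, and let the point $(\bar x,\bar v)$ satisfy (7) for this partition and all closed walks. Let $x(S',S)\ge\varphi(v)$ be valid for $P_n$. If the pairs $\{i,j\}$ occurring in $\varphi$ form a forest $H$ on $V\setminus\{1\}$, then*

$$2\bar x(S',S)\ge\varphi(\bar v).$$

*Proof.* By (1), we may exchange the sides and assume that $1\in S'$. Put $N=\bar x(S',S)$.

We first show that $L\le2N$ for every closed walk $C$ with $w(C)<2$ at $\bar v$. For $L\le1$ this holds because (7) includes $N\ge1$. For $L\ge2$, put $s=\lceil L/4\rceil$ and $4s=L+d$, where $0\le d\le3$. Since $L>(d-1)^2/4$, we have $\sqrt{L(L+d)}>L+(d-1)/2$. Therefore

$$\left\lceil2\sqrt{sL}\right\rceil\ge L+d/2=L/2+2s,$$

and (6) gives $N>L/2$.

Give each edge of $H$ a reference direction $(i,j)$. As $H$ is a forest, there are reals $\theta_i$ with $\theta_j-\theta_i=\bar v_j^i$ on these arcs. Let $U$ be uniform on $[0,1)$, and put

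$$\hat v_j^i=\lfloor\theta_j+U\rfloor-\lfloor\theta_i+U\rfloor,\qquad \hat v_i^j=1-\hat v_j^i.$$

These values are binary and have expectation $\bar v$. Let $\rho_i$ be the fractional part of $\theta_i+U$. Then $\bar v_j^i-\hat v_j^i=\rho_j-\rho_i$ for both directions of every edge.

Orient each edge of $H$ from $i$ to $j$ when $\hat v_i^j=1$. Along a directed path $Q$, the values $\bar v_j^i$ telescope to a sum less than 1. The circuit $(1,Q)$ thus has $w<2$ at $\bar v$, and so has at most $2N$ arcs from $S'$ to $S$. Let $\tau(j)$ be the largest number of such arcs over the directed paths $Q$ ending at $j$, including the one-node path.

Put $j$ in block $2\tau(j)-1$ if $j\in S$, and in block $2\tau(j)$ if $j\in S'$. Along an oriented edge, $\tau$ does not decrease, and it increases if the edge goes from $S'$ to $S$. Hence the block number does not decrease either.

Starting from node 1, visit the blocks in increasing order, each in a topological order. This tour agrees with $\hat v$ on $H$ and enters $S$ at most $2N$ times. So $\varphi(\hat v)\le2N$, and taking expectations completes the proof. □

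No constant factor is possible with a bounded number of precedence variables, even if the coefficients of $x$ are unrestricted.

**Proposition 8.** *Let $t\ge1$, $L\ge3t+1$ and $n=6L$. There are a partition $(S',S)$, an alternating circuit $C$ through node 1 with $2L$ nodes, and a point with*

$$w(C)=1,\qquad x(S',S)=3t+1,$$

*that satisfies every inequality valid for $P_n$ with at most $t$ precedence variables.*

*Proof.* Let $C=(c_0,\dots,c_{2L-1})$ with $c_0=1$, and give each side $M=2L$ free nodes. Form disjoint *units* $U_i=(z_i,c_i,z_i')$, where $z_i,z_i'$ are free nodes on the side of $c_i$. For a tour $T$ that concatenates the units cyclically, let $\bar T$ be the average of its vector over all permutations of the free nodes within each side.

If $T$ enters $S$ exactly $N$ times, the nonzero arc values of $\bar T$ are:

- $1/M$ between a node of $C$ and a free node of the same side;
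- $N/M^2$ between free nodes of different sides;
- $(L-N)/(M(M-1))$ between free nodes of the same side.

They define an affine function $x[N]$ of $N$. Let $T_0=U_0U_1\cdots U_{2L-1}$, and let $\bar v$ be the precedence part of $\bar T_0$. We claim that $(x[3t+1],\bar v)$ is the required point.

Fix a valid inequality with at most $t$ precedence variables. Mark $U_0$ and each unit whose middle node occurs in one of these variables. At most $2t+1$ units are marked. Obtain $T_1$ from $T_0$ by putting the units of $S$ first in every maximal stretch of unmarked units. Obtain $T_2$ by putting them last. Each of these tours consists of at most $3(2t+1)$ pieces lying within one side, so it has $N\le3t+1$.

The order of the marked units is unchanged, and so is the number of free nodes of each side before each of them. Thus $\bar T_1$ and $\bar T_2$ agree with $\bar v$ on the chosen variables that involve a node of $C$. Two free nodes on the same side always give the value $1/2$.

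For free nodes $z\in S$ and $z'\in S'$, the value of $v_z^{z'}$ in $\bar T$ is the same for all such pairs. Its value in $\bar T_0$ lies between those in $\bar T_2$ and $\bar T_1$. Some convex combination of $\bar T_1$ and $\bar T_2$ therefore agrees with $\bar v$ on all the chosen variables. Its arc part is $x[N]$ with $N\le3t+1$.

Mixing this combination with $\bar T_0$, whose arc part is $x[L]$, raises $N$ to exactly $3t+1$. We obtain a point of $P_n$ that agrees with $(x[3t+1],\bar v)$ on every variable of the inequality. □

At this point, (8) requires $x(S',S)\ge\lceil2\sqrt L\rceil-1$. Inequality (6) with $s=L$ requires $x(S',S)\ge L=n/6$, and its precedence variables form a path. Taking $t=4$ covers every inequality in $M_5$, the strongest model tested by Gouveia et al. (2017). For $B=\emptyset$, that model thus allows $x(S',S)=13$ where one winding inequality requires $n/6$.

### 5.2 ... to all cut-like inequalities

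The $(f,g)$-disjoint path model has two families of flows. The flow $f^{i,k}$ sends $v_i^k$ units from 1 to $i$ and avoids $k$. The flow $g^{k,j}$ sends $v_k^j$ units from $k$ to $j$ and avoids 1. They are linked by $f^{i,k}+g^{k,j}\le x$ for all distinct $i,k,j\ne1$.

Cut conditions are known to be insufficient for directed two-commodity flows; see Poremba and Shepherd (2025) and Debgupta et al. (2026). This alone does not decide the conjecture. A counterexample must also satisfy (1), the cuts with removed nodes, and the inequalities for all other triples. In our construction, $x$ passes through large groups of nodes in the order opposite to that described by $v$.

**Proposition 9.** *For every integer $h\ge4$ and every $0<\eta<1$, there is a PCATSP instance with $O(h^8/\eta^2)$ nodes, binary costs satisfying the triangle inequality, and a single precedence chain, such that:*

*a) the optimal value is $h-1$, and one winding inequality gives this LP bound;*

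*b) the LP bound of the $(f,g)$-disjoint path model is at least 2;*

*c) some point of cost $1+\eta$ has $v_i^j=1$ for all $i\prec j$ and satisfies every cut-like inequality valid for the feasible tours of the instance.*

*Proof.* Put $D=\lceil2h^3/\eta\rceil$ and $M=96hD^2$. For $l=0,\dots,h-1$, *level* $l$ consists of a node $t_l$ and a set $Z_l$ of $M$ further nodes. Let $t_0=1$ and $t_1\prec\dots\prec t_{h-1}$. An arc has cost $\ell_{pq}=1$ if it goes to a higher level, and cost 0 otherwise. This is a length function.

Visiting the levels in increasing order costs $h-1$. Inequality (6), with $C=(t_0,\dots,t_{h-1})$ and $s=h-1$, gives $\ell x\ge h-1$. This proves a). Both $f^{t_1,t_2}$ and $g^{t_2,t_3}$ send one unit to a higher level, so their linking constraints prove b).

For c), read level indices modulo $h$ and define

$$\bar x_{t_lz}=\bar x_{zt_l}=\frac1M\qquad(z\in Z_l),$$

$$\bar x_{zz'}=\frac{1+\eta}{M^2}\quad(z\in Z_l,\ z'\in Z_{l-1}),\qquad \bar x_{zz'}=\frac{M-2-\eta}{M(M-1)}\quad(z\ne z'\in Z_l).$$

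All other values are zero. Then (1) holds, and every arc inside a level has value at least $(M-3)/M^2$. Only the arcs from $Z_0$ to $Z_{h-1}$ contribute to the cost, which is $1+\eta$.

We define $\bar v$ through random feasible tours. There are $h$ *bins*, numbered $0,\dots,h-1$, and $t_l$ is always in bin $l$. A node of $Z_l$ goes to each bin other than $l$ with probability $1/D$, and otherwise to bin $l$. Given this assignment, choose any order inside each bin, and reverse all these orders with probability $1/2$. Then visit the bins cyclically.

Fix the bins of two nodes $p,q\ne1$. If they share a bin, or one of them is in bin 0, then $p$ precedes $q$ with probability $1/2$. Otherwise their bins determine their order. So the expectation of $v_p^q$ depends only on the joint distribution of the two bins.

Let $\bar v_p^q$ be this expectation when the two bins are independent. For $p,q$ in the same $Z_l$ it equals $1/2$, and every symmetric joint distribution gives that same value. Clearly $\bar v$ satisfies (2) and the precedence equations.

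Fix disjoint sets $S'$ and $S$. We construct a random feasible tour with

$$\mathbb E\,v=\bar v,\qquad \mathbb E\,x(S',S)\le\bar x(S',S).\tag{11}$$

Every valid inequality $x(S',S)\ge\varphi(v)$ then holds at $(\bar x,\bar v)$, by taking expectations.

*Case 1: some $Z_l$ contains $3D$ removed nodes.* Distribute these $3D$ nodes uniformly at random, subject to placing exactly three in each bin other than $l$. Assign all other nodes independently. Then $\mathbb E\,v=\bar v$, and every bin has at least three removed nodes. In each bin, list one removed node, the nodes of $S'$, another removed node, the nodes of $S$, and the remaining removed nodes. The tour has $x(S',S)=0$.

From now on, each $Z_l$ has fewer than $3D$ removed nodes. We send each $Z_l$ as a whole to a random bin, independently for different $l$. Again $\mathbb E\,v=\bar v$. In Cases 2 and 3 we keep the nodes of $S$ consecutive in each bin, so that $x(S',S)\le h$ always holds.

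The *majority side* of level $l$ is whichever of $S',S$ contains more nodes of $Z_l$, with ties broken arbitrarily. Nodes of the level in the other set are *minority nodes*. Let $\mu$ be their total number. Each minority node of level $l$ is joined by a cut arc to every node of $Z_l$ on the majority side. These arcs are different for different minority nodes.

*Case 2: $\mu\ge3h$.* Each minority node contributes at least $(M-3D)(M-3)/(2M^2)\ge1/3$ to $\bar x(S',S)$. Thus $\bar x(S',S)\ge h$, and (11) holds.

Now let $\mu<3h$. Each $Z_l$ has at least $M-6D$ nodes on its majority side. Let $\kappa\le h/2$ be the number of changes of majority side from $S'$ to $S$ around the cycle of levels. This number is the same in both directions around the cycle. Hence

$$\bar x(S',S)\ge\bigl(\mu+(1+\eta)\kappa\bigr)\left(1-\frac{6D}{M}\right)^2\ge\mu+(1+\eta)\kappa-\frac1{2D},\tag{12}$$

where we used $\mu+(1+\eta)\kappa\le4h$ and $M=96hD^2$.

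*Case 3: $\mu<3h$ and $\kappa\ge1$.* With probability at least $1-h^2/D$, every $Z_l$ is in bin $l$. In that event, deleting the minority and removed nodes from the tour leaves $\kappa$ cut arcs. Reinserting a minority node adds at most one, and reinserting a removed node adds none. Therefore

$$\mathbb E\,x(S',S)\le\mu+\kappa+h^3/D\le\mu+\kappa+\eta/2.$$

Since $1/D\le\eta$, (12) gives (11).

*Case 4: $\mu<3h$ and $\kappa=0$.* Suppose that the common majority side is $S'$. Then $|S|=\mu$, and every point satisfies

$$x(S',S)=\mu-x(S\cup R,S).$$

If $\bar x(S\cup R,S)=0$, (11) follows at once. Otherwise there is an arc $(u,s)$ with $u\in S\cup R$, $s\in S$ and $\bar x_{us}>0$. At least one of its ends lies in some $Z_l$, so the two ends share a bin with probability at least $1/D$. Whenever they do, we place them next to each other. The tour then uses $(u,s)$ with probability at least $1/(2D)$. Hence $\mathbb E\,x(S',S)\le\mu-1/(2D)$, and (12) gives (11).

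If the common majority side is $S$, the same argument applies to the identity $x(S',S)=\mu-x(S',S'\cup R)$. □

Parts b) and c) disprove the equivalence conjecture, already for $h=4$. The point in c) satisfies all simple cuts, $k$-path cuts and GDDL-like inequalities, under any valid rule for removing nodes. It also satisfies the base constraints (G7) and (G11), which are cut-like because $1-x_{ij}=x(\{i\},V\setminus\{i,j\})$.

Letting $h$ grow shows that all cut-like inequalities together leave an integrality gap of $\Omega(n^{1/8})$ on these instances. One inequality (5) with a more general length function closes it.

## 6 Conclusion

Counting the overlap of tour paths extends the GDDL-like inequalities to any number of precedence variables. The resulting family contains infinitely many types of facets of $P_n$. For partitions of $V$, it implies within a factor of 2 all cut-like inequalities of $P_n$ supported on a forest. We have also derived (4) from flows, given a node removal rule for it, and shown that cut-like inequalities cannot describe the projection of the $(f,g)$-disjoint path model.

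These results are theoretical, and we have not measured their effect on benchmark instances. Inequalities (9) and the strengthened forms of (3) and (4) are the natural first candidates for such a study. We leave open the facet question for cuts with removed nodes, and whether the factor 2 in Proposition 7 can be reduced.

## References

- E. Balas, M. Fischetti, and W. R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.
- S. Bessy and S. Thomassé. Spanning a strong digraph by α circuits: A proof of Gallai's conjecture. *Combinatorica*, 27(6):659–667, 2007.
- S. Debgupta, M. Skutella, and P. Warode. Cut conditions, integrality, and obstructions for directed multiflows. arXiv:2611.12330, 2026.
- L. Gouveia and P. Pesneau. On extended formulations for the precedence constrained asymmetric traveling salesman problem. *Networks*, 48(2):77–89, 2006.
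- L. Gouveia, P. Pesneau, M. Ruthmair, and D. Santos. Combining and projecting flow models for the (precedence constrained) asymmetric traveling salesman problem. *Networks*, doi:10.1002/net.21765; hal-01655793, 2017.
- L. Gouveia and J. M. Pires. The asymmetric travelling salesman problem and a reformulation of the Miller-Tucker-Zemlin constraints. *European Journal of Operational Research*, 112:134–146, 1999.
- L. Gouveia and M. Ruthmair. Load-dependent and precedence-based models for pickup and delivery problems. *Computers & Operations Research*, 63:56–71, 2015.
- A. Hildenbrandt. A branch-and-cut algorithm for the target visitation problem. *EURO Journal on Computational Optimization*, 7(3):209–242, 2019.
- D. Khachai, R. Sadykov, O. Battaia, and M. Khachay. Precedence constrained generalized traveling salesman problem: Polyhedral study, formulations, and branch-and-cut algorithm. *European Journal of Operational Research*, 309(2):488–505, 2023.
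- A. N. Letchford and J.-J. Salazar-González. Stronger multi-commodity flow formulations of the (capacitated) sequential ordering problem. *European Journal of Operational Research*, 251(1):74–84, 2016.
- S. Mallach. Refined integer programs and polyhedral results for the target visitation problem. In *ATMOS 2025*, OASIcs 137, article 8, 2025.
- G. J. Minty. A theorem on n-coloring the points of a linear graph. *American Mathematical Monthly*, 69:623–624, 1962.
- H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10(3):469–481, 1997.
- J. Poremba and F. B. Shepherd. Cut-sufficient directed 2-commodity multiflow topologies. *Mathematical Programming*, 210:793–814, 2025.
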